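# The Square-Root Threshold for Finding Frequent Elements using Gossip

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ numbered nodes that each hold one item and communicate by synchronous uniform gossip, with messages of polylogarithmic size. Every element with at least $k$ copies must be reported by some node, and no element with fewer than $3k/4$ copies may be reported. We prove that this can be done in polylogarithmic time if and only if $k\ge \sqrt N/\mathrm{polylog}\,N$.

For smaller $k$, our algorithm takes $\tilde O((N/k^2)^{1/3})$ rounds if a message may depend on the number of its random recipient, and $\tilde O(\sqrt N/k)$ rounds otherwise. Both bounds are optimal, up to polylogarithmic factors, for algorithms that forward evidence without coding. Every algorithm, even with arbitrary coding, unlimited memory and constant error probability, needs $\tilde\Omega((N/k^2)^{1/10})$ rounds. With recipient-dependent messages, our method also computes the exact number of distinct elements, and any fixed integer frequency moment, in $\tilde O(N^{1/3})$ rounds.

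## 1 Introduction

Gossip lets a large network compute without maintaining any structure: in each round, every node sends a message to a random partner. Sums, extrema and quantiles can all be computed this way in $O(\log N)$ rounds with short messages [4,5]. What the nodes give up is routing. A node cannot choose where a message goes, and it cannot count on using a link twice.

Lahiri and Tirthapura [1] asked how to identify *frequent elements* in this setting, such as the targets of a denial of service attack. In their absolute threshold problem, an element is frequent if at least $k$ nodes hold it, and infrequent if fewer than $k-\lambda$ do. Their algorithm samples about $Nk/\lambda^2$ items and delivers the whole sample to every node. With short messages and $\lambda=\Theta(k)$, this takes about $N/k$ rounds even when nothing is frequent. If nodes could route, hashing would solve the problem quickly. We ask how much of the cost is forced by gossip.

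There can be $N/k$ frequent elements, so announcing all of them to all nodes can be slow for a trivial reason. We therefore say that the frequent elements have been *found* once each is reported by at least one node and no infrequent element is reported. Announcing then costs $O(\log N)$ rounds per reported element.

Our contributions are the following. Rounds are synchronous, messages have polylogarithmic size, and nodes know $N$ and their own numbers. An algorithm is *address-aware* if a message may depend on the number of its random recipient, and *oblivious* otherwise. In the first three items, $\lambda=k/4$.

1. **Algorithms.** The frequent elements can be found in $\tilde O(1+(N/k^2)^{1/3})$ address-aware rounds, or $\tilde O(1+\sqrt N/k)$ oblivious rounds (Theorem 1).
2. **A lower bound for all algorithms.** Finding them takes $\tilde\Omega((N/k^2)^{1/10})$ rounds, however the messages are encoded (Theorem 2). So polylogarithmic time becomes possible exactly at $k=\sqrt N/\mathrm{polylog}\,N$.
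3. **Tight bounds without coding.** Both algorithms are optimal, up to polylogarithmic factors, among those that report an element only after explicit evidence from two of its holders has met (Theorem 3).
4. **Other statistics.** The number of distinct elements and each fixed integer moment $F_p$ can be computed exactly in $\tilde O(N^{1/3})$ address-aware rounds. For $p\ge2$, constant relative error takes $\tilde O(N^{(1-2/p)/3})$ such rounds (Theorems 4 and 5).

The algorithms rest on a primitive that groups records by key without routing them to any particular node. The lower bound removes rounds one at a time, replacing the nodes' real partners by a public random sample.

Two questions remain open. For unrestricted address-aware algorithms, we only place the exponent between $1/10$ and $1/3$. Also, our hard inputs have many frequent elements, and we prove no lower bound for deciding whether a single one exists.

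### 1.1 Related Work

Demers et al. [2] introduced gossip for spreading updates. Kempe, Dobra and Gehrke [4] used it to compute sums and quantiles, and Haeupler, Mohapatra and Su [5] gave optimal algorithms for quantiles. The earlier lower bounds that we know for fault-free uniform gossip are either at most polylogarithmic or count the bits that a node has to receive. Neither kind gives a polynomial bound for our problem.

Frequent elements were first studied under gossip in [1]. Cafaro, Epicoco and Pulimeno [6] treat relative thresholds. On fixed networks, Kuhn, Locher and Schmid [7] find a mode of frequency $k$ in $\tilde O(F_2/k^2)$ rounds beyond the diameter, where $F_2\ge N$.

The closest work is that of Su and Vu [8]. On general inputs they approximate $F_p$ by gossip in $\tilde O(\epsilon^{-2}N^{1-2/p})$ rounds. We take the square root of this power of $N$ with oblivious messages and the cube root with address-aware ones. Our messages have polylogarithmic size, while theirs have $O(\log N)$ bits. Su and Vu also compute all frequencies exactly on a *fixed* expander in $N^{o(1)}$ rounds, each frequency at some node. Theorem 2 shows that gossip cannot do this. We know of no earlier $N^{1-\Omega(1)}$-round gossip algorithm for the exact number of distinct elements.

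Several ingredients come from earlier work. We make copies by repeated splitting, as in [8]. Araya and Sudo [9] detect a duplicate in a population protocol in $\tilde O(\sqrt N)$ parallel time, by making enough copies for two of them to meet. Our new step is to iterate such meetings for logarithmically many levels while keeping the number of copies under control. The lower bound borrows the outline of round elimination [10], conditioning on a random sample [11], information-theoretic direct sums [12], and the entropy method [13].

### 1.2 Organization of the Paper

Section 2 defines the model. Section 3 gives the algorithm and Section 4 the general lower bound. Section 5 treats algorithms without coding and other statistics. Proofs that are sketched or omitted in the text appear in full in the appendix.

## 2 Model

The nodes are numbered $1,\dots,N$. Each knows its number and, unlike in [1], also knows $N$. Each holds one item of $O(\log N)$ bits. The frequency $f_v$ is the number of nodes that hold $v$, and $F_p=\sum_v f_v^p$.

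**Absolute Threshold.** We are given an integer $2\le k\le N$ and a gap $0\le\lambda<k$. Element $v$ is *frequent* if $f_v\ge k$, and *infrequent* if $f_v<k-\lambda$. An execution *finds the frequent elements* if each frequent element is reported by some node and no node reports an infrequent one.

**Time Model.** In each synchronous round, every node calls an independent uniformly random node and sends it one message. In the oblivious model, the message is fixed before the callee is drawn. In the address-aware model, the caller first learns the callee's number. In neither model can it choose the callee. Section 4 also allows replies.

**Performance Metrics.** We count rounds. Our algorithms send messages of $\mathrm{polylog}\,N$ bits, and $\tilde O,\tilde\Omega$ hide polylogarithmic factors. "With high probability" (w.h.p.) means with probability $1-N^{-c}$, for any fixed $c$. We take $N$ large and set $\ell=\lceil C\log_2N\rceil$, where the constant $C$ is large in terms of $c$. Define
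$$\tau(L)=1+(L^2/N)^{1/3}\ \text{ (address-aware)},\qquad \tau(L)=1+L/\sqrt N\ \text{ (oblivious)}.$$

We use two known oblivious algorithms, each taking $O(\log N)$ rounds w.h.p. Rumor spreading [3] delivers one message, or the minimum of the nodes' values, to all nodes. Push-Sum [4] gives all nodes the sum of nonnegative values with relative error $N^{-c}$.

## 3 Frequent Elements with an Absolute Threshold

As in [1], we begin by sampling the items. Instead of sending the sample everywhere, we bring the sampled copies of each element together at a few unpredictable nodes.

The main task is the following. A *record* has a key of $O(\log N)$ bits and a value of polylogarithmic size. Values are merged by an associative, commutative and idempotent operation. Given at most $L$ records, we want the records of each key to be merged somewhere.

We first describe the idea. Keys are hashed to bit strings, and a *token* holds some of the records whose hash starts with a given prefix. Tokens are copied and scattered at random. When two tokens with the same prefix land on the same node, their contents are merged and then split on the next bit. At each level the fraction of suitable tokens containing a given record nearly doubles, while tokens stay small. Empty tokens are treated like all others, so the traffic does not depend on the data and a very frequent key cannot congest it.

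The danger is that the number of meetings is quadratic in the number of tokens. Any imbalance between prefixes therefore doubles at every level. However, early levels have more tokens, and their fluctuations are smaller by exactly the factor by which they will be magnified.

**Parameters.** Let $1\le g\le \mathrm{polylog}\,N$ be the number of records per key that we need to see in a single merge.

- $n$ is the largest power of two not exceeding $N$. Nodes $1,\dots,n$ are *hosts*.
- $M$ is the least power of two that is at least $\max(L,\sqrt n)$, or $n$ if $n$ is smaller.
- $Q$ is the least power of two with $Q^2R\ge 10^6g^2\ell^4M^2/n$. Here $R=Q$ in the address-aware model and $R=1$ in the oblivious model.
- $K=2QR$, $K_i=2^iK$ and $J=\log_2(M/K)$.
- $d_0=Q$ and $m_0=n/K$. For $i\ge1$, $d_i=2^{i-1}$ and $m_i=4nQ^2R/K_i^2$.

These choices give $\ell\le Q=\tilde O(\tau(L))$ and $K\le MN^{-1/7}$.

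A *class* of level $i$ is a string of $\log_2K_i$ bits. A key belongs to a class if that string is a prefix of its hash. The hosts are divided evenly among the level-0 classes. They are also divided evenly into $R$ *regions*, and the first $\log_2R$ bits of a class determine its region. A token consists of a class and at most one merged entry for each key in that class. To *scatter* copies is to place them at independent uniformly random hosts of a given region. The algorithm is shown in Figure 1.

---

**Input:** the records, and the bounds $L$ and $g$.

1. **Initialization**
   - (a) Node 1 draws an $\ell$-wise independent hash function $h$ from keys to $\log_2M$ bits, and spreads it to all nodes.
   - (b) Each host creates an empty token of its level-0 class.
   - (c) Scatter $64\ell nQ/M$ copies of each record over all hosts.
   - (d) *Oblivious:* each host merges the copies it received that belong to its class into its token. *Address-aware:* for $R$ rounds, each host that calls a host sends its copies that belong to the callee's class, merged by key. The callee merges them into its token.
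2. **Gossip.** For $i=0,\dots,J-1$:
   - (a) Replace each token by $d_i$ left copies and $d_i$ right copies, scattered over the region of its class.
   - (b) For each pair of a left and a right copy with the same class $c$ at the same host, merge their entries and split the result into two tokens, of classes $c0$ and $c1$. Then discard the copies.
3. **Query.** Each entry of each final token independently becomes an *output* with probability $\ell/m_J$. Each output is sent to a random node.

**Fig. 1.** Grouping records by key.

---

### 3.1 Analysis

**Lemma 1 (Scattering).** *Let $\gamma\ge\ell$ be polylogarithmic. Suppose each node holds at most $\gamma Q$ packets, each with a region and a number of required copies. If at most $\gamma nQ/R$ copies are required per region, they can be scattered in $O(\gamma Q\log N)$ rounds w.h.p. When there is only one region, the procedure is oblivious.*

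In the next two lemmas, every scattering runs to completion and message sizes are ignored. Lemma 4 accounts for both.

**Lemma 2 (Balance).** *W.h.p., every class of every level $i\le J$ has between $0.99m_i$ and $1.01m_i$ tokens.*

*Sketch of proof:* Level $i$ introduces a relative error of $O(\ell/\sqrt{m_i})$, which is later magnified by $2^{J-i}$. The product is the same small quantity for every $i\ge1$. □

**Lemma 3 (Coverage).** *W.h.p., every record is included in all but a $1/(100g)$ fraction of the final tokens of its class.*

*Sketch of proof:* The fraction of tokens that include the record starts at $\ell K/M$ or more. It then follows the map $y\mapsto 2y-y^2$, up to a small relative error. □

**Lemma 4 (Grouping).** *Suppose there are at most $L\le N\,\mathrm{polylog}\,N$ records with at most $N$ keys, and each node holds polylogarithmically many. For each key, designate between one and $g$ of its records; the algorithm need not know which. Then w.h.p. Figure 1 takes $\tilde O(\tau(L))$ rounds with polylogarithmic messages, and:*

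1. *each key has at most $1.1\ell$ outputs, each a merge of some of its records;*
2. *at least $0.9\ell$ of these outputs include all its designated records;*
3. *each node holds $O(\ell)$ outputs.*

Grouping is insensitive to duplicates, but it can still be used to count.

**Lemma 5 (Counting).** *Suppose at most $L$ nodes are marked, where $L$ is known, and $s_v$ marked nodes hold $v$. In $\tilde O(\tau(L))$ rounds, w.h.p. the network produces at most $1.1\ell$ records $(v,c)$ for each $v$ with $s_v>0$, and none for other $v$. All have $c\le s_v$, and at least $0.9\ell$ have $c=s_v$.*

*Proof.* We move up a binary tree over the node numbers. For a subtree $I$, let $s_{v,I}$ count its marked nodes that hold $v$. For every positive $s_{v,I}$ at the current height, we maintain at most $1.1\ell$ records with $c\le s_{v,I}$, at least one of them exact. At the leaves, the marked nodes create these records.

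To move up, give each record the key $(v,\text{parent of }I)$. Give it the value $(c,0)$ or $(0,c)$, according to which child $I$ is. Merge by coordinatewise maximum, and designate one exact record from each child that has one. Apply Lemma 4 with $g=2$, and add the two coordinates of each output. No output exceeds the true count, and at least $0.9\ell$ equal it. There are $\lceil\log_2N\rceil$ steps, each with at most $1.1\ell L$ records. □

**Theorem 1 (Upper Bound).** *The frequent elements can be found w.h.p. in $\tilde O(\tau(\min\{N,Nk/\lambda^2\}))$ rounds. For $\lambda=\Theta(k)$, this is $\tilde O(1+(N/k^2)^{1/3})$ address-aware rounds or $\tilde O(1+\sqrt N/k)$ oblivious rounds. If $H$ elements have frequency at least $k-\lambda$, all nodes can learn all reports in $O((H+1)\log N)$ further rounds.*

*Proof.* Mark each node with probability $q=\min\{1,\ell k/\lambda^2\}$, taking $q=1$ when $\lambda=0$. W.h.p. at most $2qN$ nodes are marked. Apply Lemma 5, and report $v$ wherever a record $(v,c)$ has $c\ge q(k-\lambda/2)$. So $v$ is reported exactly when $s_v\ge q(k-\lambda/2)$.

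This is correct if $q=1$. Otherwise, Chernoff bounds show that a given frequent or infrequent element is misclassified with probability at most $e^{-q\lambda^2/(12k)}=e^{-\ell/12}$. Take a union bound over the elements. To announce the reports, repeatedly spread the smallest one not yet announced. □

## 4 A Lower Bound for Arbitrary Algorithms

We prove the bound in a more permissive model. In an *algorithm with $s$-bit states*, each node has a state of $s$ bits that includes its number. Its initial state depends on its item. In each round, its new state is an arbitrary function of its own state, its callee's state, and the states of the other nodes that call it. Reports are determined by final states. These functions may depend on the round and on unlimited shared randomness.

Let $D=\lceil\log_2N\rceil$. A node is *crowded* in a round if more than $D-2$ other nodes call it. A given round has a crowded node with probability at most $N/(D-1)!\le N^{-3}$. We add one bit to each state to record whether the node was just crowded.

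**The input.** Assume $k\le\sqrt N$ and $\lambda<\lfloor k/2\rfloor$. Let $L=\lfloor N/(2\lceil k/2\rceil)\rfloor\ge N/(3k)$. For each $v\in\{1,\dots,L\}$, set aside two groups of $\lceil k/2\rceil$ nodes and draw independent fair bits $X_v=(a_v,b_v)$. The first group holds $v$ if $a_v=1$, and the second holds $v$ if $b_v=1$. Every other node holds a filler item of its own.

Put $Y_v=a_vb_v$. Then $v$ is frequent if $Y_v=1$ and infrequent otherwise. Write $X_{<v}=(X_1,\dots,X_{v-1})$, and let $G_t$ be the calls of round $t$. By averaging, we may fix the algorithm's own randomness.

**Decoders.** We do not know in advance which node will report $v$, so we follow a sum over all nodes. A *decoder for time $t$* has two parts.

- The *advice* $\alpha$ is a random variable of at most $A$ bits. It may depend on the entire execution, including its future.
- The *weights* $w(v,z)\in[0,1]$ are defined for each $v\le L$ and each state $z$. They may also depend on $\alpha$ and $X_{<v}$.

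Let $Z_v$ be the sum of $w(v,z)$ over the $N$ states at time $t$. Let $\phi(y)=y-y^2/2$ for $0\le y\le1$, and $\phi(y)=1/2$ for $y\ge1$. Define
$$\mathrm{Gain}=\sum_vY_v\,\phi(Z_v),\qquad \mathrm{Err}=\sum_v(1-Y_v)Z_v.$$
The *score with penalty $\beta$* is $E[\mathrm{Gain}-\beta\,\mathrm{Err}]$.

A correct algorithm gives a decoder for the final time with score $\Omega(L)$. We move this decoder back one round at a time, adding a sample of states to the advice at each step. At time 0, a high score is possible only if the advice is long.

### 4.1 Analysis

Throughout, $6\le\beta\le7$ and $0<\eta\le1/2$. A decoder is *$r$-sparse* if, for all values of $\alpha$ and $X$, each state gives nonzero weight to at most $r$ elements and crowded states give none.

**Lemma 6 (Pruning).** *Every decoder can be made $O(s)$-sparse, with the same advice, while losing at most $3A+1$ in score.*

*Sketch of proof:* Weight on $v$ is profitable only where the state makes $Y_v=1$ likely. Beyond what the advice already reveals, $s$ bits can do this for only $O(s)$ elements. □

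For a decoder for time $t\ge1$, let $\bar Z_v$ be the mean of $Z_v$ when $G_t$ is redrawn while $\alpha$, $X$ and the states at time $t-1$ are held fixed. Let $I_t=I(\alpha;G_t\mid X,G_1,\dots,G_{t-1})$.

**Lemma 7 (Redrawing a Round).** *If an $r$-sparse decoder has score $S$ with penalty $\beta$, then*
$$E\sum_v\Big[Y_v\phi(\bar Z_v)-\frac{\beta}{1+\eta}(1-Y_v)\bar Z_v\Big]\ \ge\ S-\eta L-O(DrI_t/\eta).$$

*Sketch of proof:* Sparsity makes Gain and Err concentrated over the calls. The advice can bias them only as far as its information about those calls allows. □

**Lemma 8 (Removing a Round).** *Take a sparse decoder for time $t$. By appending $O(sD^4\sqrt N/\eta)$ bits to its advice, we obtain a decoder for time $t-1$ whose totals $Z'_v$ satisfy*
$$E[Z'_v]\le\bar Z_v,\qquad E[\phi(Z'_v)]\ge\phi(\bar Z_v)-\eta,$$
*conditionally on the execution and the old advice.*

*Sketch of proof:* The weight created when several nodes meet is assigned to the participant that is hardest to replace. That node simulates the others from a public sample. Slightly more than $\sqrt N$ samples suffice, and this is the source of the threshold. □

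**Lemma 9 (No Rounds).** *Every decoder for time 0 has score at most $64A$.*

*Sketch of proof:* No node has seen both $a_v$ and $b_v$. Weight placed on $v$ when both bits are 1 is therefore matched by weight placed when only one is. □

**Theorem 2 (Lower Bound).** *Let $\lambda<\lfloor k/2\rfloor$. If an algorithm with $s$-bit states finds the frequent elements in $T\ge1$ rounds with probability at least $1/2$ on every input, then*
$$T^3s^2=\Omega\Big(\frac{\sqrt N}{k\log^5N}\Big).$$
*Suppose instead that memory is unlimited, the success probability is at least $2/3$, and in each call the two nodes exchange at most $B\ge\log_2N$ bits, based on what they knew at the start of the round. Then*
$$T^5B^2=\Omega\Big(\frac{\sqrt N}{k\log^7N}\Big).$$
*For polylogarithmic $B$, this gives $T=\tilde\Omega((N/k^2)^{1/10})$.*

*Proof.* We may assume $k\le\sqrt N$ and $T\le N$, since otherwise the bounds are trivial. At time $T$, let the advice be the single bit that says whether the execution succeeded. If it did, give weight 1 to each report, and give weight 0 in all other cases. Then $\mathrm{Err}=0$. Since $E|\sum_vY_v-L/4|\le\sqrt L/2$, the score is at least $\frac12(L/8-\sqrt L/2)\ge L/20$.

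Set $\eta=1/(200T)$ and start with penalty 7. Apply Lemmas 6, 7 and 8 for $t=T,\dots,1$. The penalty is divided by $1+\eta$ at each step, so it stays above 6. The final advice has $A=O(T^2sD^4\sqrt N)$ bits. It contains the advice used at every step, so $\sum_tI_t\le A$ by the chain rule.

The total loss in score is at most
$$T(3A+1)+2\eta LT+O(DsA/\eta)=L/100+O(TDsA).$$
Lemma 9 now gives $L=O(TDsA)=O(T^3s^2D^5\sqrt N)$. This is the first bound.

For the second, let a node's state be its whole history, which it discards if it is ever crowded. This lowers the success probability by at most $TN^{-3}$ and gives $s=O(TB\log N)$. □

**Corollary 1 (The Threshold).** *Let $k=k(N)\ge2$ and $\lambda=k/4$. In either model, the frequent elements can be found in polylogarithmic time with polylogarithmic messages if and only if $k\ge\sqrt N/\mathrm{polylog}\,N$.*

## 5 Extensions

### 5.1 Algorithms without Coding

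Call an algorithm in the model of Section 2 *uncoded of width $b$* if it obeys three rules.

- Each message *names* at most $b$ elements. It may carry any amount of other data.
- A node names only elements that it holds or that were named to it in an earlier round.
- A node reports $v$ only after chains of messages naming $v$ have reached it from two different holders of $v$. Its own copy counts as an empty chain.

For $\lambda=k/4$, the algorithms of Theorem 1 are uncoded and have polylogarithmic width. The next theorem shows that they are optimal in this class, up to polylogarithmic factors.

**Theorem 3.** *An uncoded algorithm of width $b$ that finds the frequent elements with probability $2/3$ needs $\Omega((N/(kb)^2)^{1/3})$ rounds. If it is oblivious, it needs $\Omega(\sqrt N/(kb))$ rounds.*

*Proof.* Take $L=\lfloor N/k\rfloor$ elements with $k$ copies each. In $T$ rounds, at most $NTb$ names are sent. So at least $L/2$ of these elements are *quiet*, meaning named at most $4kTb$ times.

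Call a node *informed* of $v$ if it holds $v$ or has received its name. A report of $v$ requires a *meeting*: a message naming $v$ must reach a node that is already informed.

Fix $v$ and expose the calls one at a time, stopping once $v$ has been named more than $4kTb$ times. Until then at most $H=5kTb$ nodes are informed. So at most $TH$ calls are made by informed nodes, and each reaches an informed node with probability at most $H/N$. Hence $v$ is quiet and has a meeting with probability at most $TH^2/N$. In the oblivious model, only the at most $H$ calls whose message names $v$ matter, and the bound is $H^2/N$.

By correctness, the expected number of quiet elements with a meeting is at least $L/3$. Thus $TH^2\ge N/3$ in the first case, and $H^2\ge N/3$ in the second. □

### 5.2 The Number of Distinct Elements

Lemma 5 leaves each frequency in an unknown number of records, so we cannot simply add up the results. We add them up anyway, and then use grouping to compute the error.

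**Theorem 4.** *Let $\sigma$ be an integer-valued function with $\sigma(0)=0$ and $|\sigma|\le N^{O(1)}$ on $\{0,\dots,N\}$. In the setting of Lemma 5, all nodes can compute $\sum_v\sigma(s_v)$ exactly, w.h.p., in $\tilde O(\tau(L))$ rounds. In particular, the number of distinct elements and $F_p$, for any fixed integer $p\ge1$, can be computed exactly in $\tilde O(N^{1/3})$ address-aware rounds or $\tilde O(\sqrt N)$ oblivious rounds.*

### 5.3 Approximate Frequency Moments

We apply Theorem 4 to a standard collision estimator on a sample; compare [14].

**Theorem 5.** *Fix an integer $p\ge2$. For $0<\epsilon<1$, all nodes can estimate $F_p$ within a factor $1\pm\epsilon$, w.h.p., in $\tilde O(\epsilon^{-4/3}N^{(1-2/p)/3})$ address-aware rounds or $\tilde O(\epsilon^{-2}N^{1/2-1/p})$ oblivious rounds.*

## References

1. Lahiri, B., Tirthapura, S.: Computing frequent elements using gossip. In: SIROCCO (2008)
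2. Demers, A., et al.: Epidemic algorithms for replicated database maintenance. In: PODC (1987)
3. Frieze, A., Grimmett, G.: The shortest-path problem for graphs with random arc-lengths. Discrete Applied Mathematics 10 (1985)
4. Kempe, D., Dobra, A., Gehrke, J.: Gossip-based computation of aggregate information. In: FOCS (2003)
5. Haeupler, B., Mohapatra, J., Su, H.-H.: Optimal gossip algorithms for exact and approximate quantile computations. In: PODC (2018). arXiv:1711.09258
6. Cafaro, M., Epicoco, I., Pulimeno, M.: Mining frequent items in unstructured P2P networks. arXiv:1806.06580
7. Kuhn, F., Locher, T., Schmid, S.: Distributed computation of the mode. In: PODC (2008)
8. Su, H.-H., Vu, H.T.: Distributed data summarization in well-connected networks. In: DISC (2019). arXiv:1908.00236
9. Araya, T., Sudo, Y.: Sublinear-time collision detection with a polynomial number of states in population protocols. arXiv:2411.09957
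10. Miltersen, P.B., Nisan, N., Safra, S., Wigderson, A.: On data structures and asymmetric communication complexity. JCSS 57 (1998)
11. Raghavendra, P., Tan, N.: Approximating CSPs with global cardinality constraints using SDP hierarchies. In: SODA (2012)
12. Bar-Yossef, Z., Jayram, T.S., Kumar, R., Sivakumar, D.: An information statistics approach to data stream and communication complexity. JCSS 68 (2004)
13. Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities. Oxford University Press (2013)
14. Acharya, J., Orlitsky, A., Suresh, A.T., Tyagi, H.: Estimating Rényi entropy of discrete distributions. IEEE Transactions on Information Theory 63 (2017)

## A Proofs from Section 3

**Proof of Lemma 1.** Run $O(\log N)$ stages. In each stage, every packet that stands for $d>1$ copies is split into packets for $\lceil d/2\rceil$ and $\lfloor d/2\rfloor$ copies. Each node then sends away all its packets, one per round, so they land at independent uniform nodes. There are at most $\gamma nQ$ packets, so w.h.p. each node receives $O(\gamma Q)$. Hence $O(\gamma Q)$ rounds suffice for each stage.

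Afterwards every packet is a single copy. With only one region, run $O(\log N)$ further stages in which only the copies at non-hosts are sent. This finishes the task obliviously.

With several regions, w.h.p. each node holds $O(\gamma Q/R)$ copies for each region, because $\gamma Q/R\ge\ell$. Whenever a node calls a host, it hands over its next copy for that host's region. A call reaches any given region with probability at least $1/(2R)$, so $O(\gamma Q)$ rounds suffice w.h.p. Given which region is called in which round, the recipients are independent and uniform in their regions. □

**Proof of Lemma 2.** The parameters satisfy
$$m_id_i=nQ/K_i,\qquad (m_id_i)^2R/n=m_{i+1}.$$

Consider a level-$i$ class with at most $2m_i$ tokens. A host of its region receives on average at most $2QR/K_i\le1$ of its left copies, so w.h.p. no host receives more than $\ell$. Condition on the positions of the left copies.

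Let $\mathcal P$ be any set of ordered pairs of tokens of this class. The number of meetings between copies of pairs in $\mathcal P$ is a sum, over the right copies, of independent variables in $[0,\ell]$. Its mean is exactly $\mu=|\mathcal P|d_i^2R/n$. By the Chernoff bound,
$$\text{if }\mu\ge\ell^2,\text{ this number is w.h.p. within a factor }1\pm\ell/\sqrt\mu\text{ of }\mu.\tag{1}$$

For $i\ge1$, put $\varepsilon_i=2\ell/\sqrt{m_i}$. Then $\varepsilon_{i+1}=2\varepsilon_i$, and the choice of $Q$ gives $J\varepsilon_J\le1/(1000g)$.

Follow any chain of nested classes, and let $x_im_i$ be the number of tokens at level $i$. Thus $x_0=1$. While $1/2\le x_i\le2$, applying (1) to all pairs shows that $x_{i+1}$ is within a factor $1\pm\varepsilon_{i+1}$ of $x_i^2$. Therefore
$$|\ln x_{i+1}|\le2|\ln x_i|+2\varepsilon_{i+1}.$$
Induction gives $|\ln x_i|\le2i\varepsilon_i\le0.002$ for $1\le i\le J$. A union bound over the classes completes the proof. □

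**Proof of Lemma 3.** We use the following fact. Throw balls independently and uniformly, so that on average $\mu$ of them land in a given set of $W$ bins, where $\ell\le\mu\le W$. Then w.h.p. at least $\mu/4$ of those bins are hit. Indeed, until that happens, a ball that lands in the set hits a new bin with probability at least $3/4$, and the Chernoff bound applies.

Fix $h$ and a record. Its level-0 class has $n/K$ hosts. The uses of the fact below have $\mu\le W$, because $K\le MN^{-1/7}$.

In the oblivious model, on average $32\ell n/M$ copies of the record land in its class. In the address-aware model, w.h.p. at least $16\ell nQ/M$ hosts receive a copy. They each make $R$ calls, of which at least $4\ell n/M$ in total reach the class on average. In both cases, w.h.p. at least $\ell n/M$ level-0 tokens include the record.

Let $y_i$ be the fraction of the tokens in the record's level-$i$ class that include it. We have shown $y_0\ge\ell K/M$. A new token of its class includes the record if either parent does, which is the case for a fraction $2y_i-y_i^2$ of the pairs.

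Suppose $y_i\ge K_i/(4M)$. Then the mean number of such meetings is at least
$$\frac{K_i}{4M}\cdot\frac{m_{i+1}}4\ \ge\ \frac{m_J}{32}.$$
By (1), their number has relative error at most $3\varepsilon_J$. The total number of meetings has relative error at most $\varepsilon_J$. Hence $y_{i+1}\ge(1-4\varepsilon_J)(2y_i-y_i^2)$.

The map $y\mapsto2y-y^2$ is increasing and concave on $[0,1]$, and it fixes 0. By induction,
$$y_i\ \ge\ (1-4\varepsilon_J)^i\big(1-(1-y_0)^{2^i}\big)\ \ge\ (1-4J\varepsilon_J)\big(1-e^{-\ell K_i/M}\big).$$
The last expression is at least $K_i/(4M)$, so the supposition holds at every step. Finally, $1-y_J\le4J\varepsilon_J+e^{-\ell}\le1/(100g)$. □

**Proof of Lemma 4.** By Lemmas 2 and 3, the final class of a key has at most $1.01m_J$ tokens, and at least $0.98m_J$ of them include all its designated records. The three claims about outputs follow from Chernoff bounds.

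*Message size.* Let $\rho=\lceil L/M\rceil$, which is polylogarithmic. W.h.p. each host receives $O(\rho\ell Q)$ copies in step 1(c). In the address-aware step 1(d), each host is called $O(R)$ times.

Define the *candidates* of a level-0 token to be all keys held by the hosts that could supply it. The candidates of a later token are those of its two parents. A level-$i$ token then has $O(\rho\ell K_i)$ candidates.

The classes and candidates of tokens are independent of $h$, because no copy's placement depends on $h$. So the number of candidates in a token's class is a sum of $\ell$-wise independent indicators with mean $\mu=O(\rho\ell)$. Apply Markov's inequality to the $\ell$-th factorial moment, which is at most $\mu^\ell$. It shows that the sum exceeds $2\mu+\ell$ with probability at most $2^{-\ell}$. Thus all tokens have polylogarithmic size w.h.p. The same argument applies to the messages of step 1(d).

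*Time.* The function $h$ is described by $O(\ell\log N)$ bits. Step 1(c) uses Lemma 1 with one region and at most $64\rho\ell nQ$ copies. Each level scatters at most $4nQ/R$ copies per region. A host receives $O(Q)$ right copies, each meeting at most $\ell$ left copies, so it creates $O(\ell Q)$ tokens. Lemma 1 therefore applies at every level, and each step, including the query, takes $\tilde O(Q)$ rounds.

We give each step this fixed budget of rounds and bits. W.h.p. no budget is exceeded, and the execution is the one analyzed above. □

## B Proofs from Section 4

We use that $\phi$ is increasing, concave and 1-Lipschitz, with $\phi(0)=0$ and $\phi\le1/2$.

**Proof of Lemma 6.** Put $p_v=\Pr[Y_v=1\mid\alpha,X_{<v}]$. For a state $z$ of node $u$, put
$$p_v(z)=\Pr[Y_v=1\mid\alpha,\ X_{<v},\ u\text{ has state }z\text{ at time }t].$$
Take these to be 0 where they are undefined. We modify the weights in three steps.

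First, set $w(v,z)=0$ whenever $p_v(z)\le3/4$. In expectation, the weight removed with $Y_v=1$ is at most three times the weight removed with $Y_v=0$. Since $\beta\ge3$, the score does not fall.

Second, remove all weight from each $v$ with $p_v>1/2$. By the chain rule, $\sum_vI(X_v;\alpha\mid X_{<v})\le A$. The prior probability of $Y_v=1$ is $1/4$, and a posterior above $1/2$ has divergence at least $1/5$ bit from it. So at most $5A$ elements are affected on average, and the loss is at most $3A$.

Call $v$ *active* for $z$ if $p_v\le1/2$ and $p_v(z)>3/4$. Third, keep only the weights of the first $r$ active elements of each state, and remove all weight from crowded states. Whether $v$ is kept depends only on $z$, $\alpha$ and $X_{<v}$, so the result is a decoder. It remains to show that, for suitable $r=O(s)$, this rarely affects the states that occur.

Let $z$ be the actual state of a fixed node, and let $\nu$ be its number of active elements. Put
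$$\Lambda_v=\frac{\Pr[X_v\mid\alpha,X_{<v}]}{\Pr[X_v\mid\alpha,z,X_{<v}]},$$
evaluated at the actual $X_v$. Given $\alpha$, $z$ and $X_{<v}$, the mean of $\sqrt{\Lambda_v}$ is the Bhattacharyya coefficient of these two distributions. It is always at most 1. For active $v$, passing from $X_v$ to $Y_v$ bounds it by $\sqrt{3/8}+\sqrt{1/8}<0.97$.

By Bayes' rule, $\prod_v\Lambda_v=\Pr[z\mid\alpha]/\Pr[z\mid\alpha,X]\ge\Pr[z\mid\alpha]$. Therefore
$$E\big[\,0.97^{-\nu}\sqrt{\Pr[z\mid\alpha]}\,\big]\le1.$$
Except with probability $2N^{-3}$, the bracketed quantity is at most $N^3$ and $\Pr[z\mid\alpha]\ge2^{-s}N^{-3}$. In that case $\nu=O(s+\log N)=O(s)$, and we choose $r$ to be this bound. The third step then changes an actual weight with probability $O(N^{-2})$, so it costs at most 1. □

**Proof of Lemma 7.** Fix $X$, the earlier calls, and a value of the advice. Let $F$ be either Gain or Err, viewed as a function of $N$ independent uniform calls $c(u)$ in round $t$.

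*Effect of one call.* Divide $F$ into shares $F_u\ge0$, by splitting each element's term among the nodes in proportion to their weights. Then $F_u\le r$, and $F_u=0$ if $u$ is crowded. If some nodes change state, $F$ falls by at most the sum of their shares. For Gain, this uses $\phi(Z-\Delta)\ge\phi(Z)(Z-\Delta)/Z$.

Let $F^{(u)}$ be the value after redrawing the call of $u$. Only $u$ and its old and new callees change state, so $F-F^{(u)}\le3r$. Averaging over the redrawn calls gives
$$\sum_uE'\big[(F-F^{(u)})_+^2\big]\le3\sum_u\Big(F_u^2+F_{c(u)}^2+\frac1N\sum_{u'}F_{u'}^2\Big)\le aF,\tag{2}$$
where $a=3(D+1)r$. We used that a node with a positive share is called at most $D-1$ times.

*Exponential moments.* Write $\mathrm{Ent}(U)=E[U\ln U]-E[U]\ln E[U]$. For a positive function of independent variables, Ent is at most the sum of the expected entropies taken in one variable at a time [13, Chapter 4]. Also $\mathrm{Ent}(e^V)\le\mathrm{Cov}(V,e^V)$, by Jensen's inequality. So for $|\xi|\le1/(4a)$,
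$$\mathrm{Ent}(e^{\xi F})\le\sum_uE\Big[\xi(F-F^{(u)})\big(e^{\xi F}-e^{\xi F^{(u)}}\big)\mathbf 1\{F>F^{(u)}\}\Big]\le2a\xi^2E[Fe^{\xi F}].$$
The last step uses (2) and $e^{3r|\xi|}\le2$.

With $\psi(\xi)=\ln E[e^{\xi F}]$, this says $(\psi/\xi)'\le2a\psi'$. Integrating between 0 and $\xi$ gives, for either sign of $\xi$,
$$\psi(\xi)\le\frac{\xi\bar F}{1-2a\xi},\tag{3}$$
where $\bar F$ is the mean of $F$ over the calls.

*The actual advice.* For distributions $P$ and $P_0$, we have $E_P[V]\le\mathrm{KL}(P\|P_0)+\ln E_{P_0}[e^V]$. Given $X$ and the earlier calls, let $P$ be the joint law of $(\alpha,G_t)$, and let $P_0$ be the product of its marginals. By (3), and after averaging,
$$E\Big[\xi F-\frac{\xi\bar F}{1-2a\xi}\Big]\le I_t.$$

Taking $\xi=\eta/(2a)$ for Gain and $\xi=-\eta/(2a)$ for Err gives
$$E[\mathrm{Gain}]\le\frac{E[\overline{\mathrm{Gain}}]}{1-\eta}+\frac{2aI_t}\eta,\qquad \frac{E[\overline{\mathrm{Err}}]}{1+\eta}\le E[\mathrm{Err}]+\frac{2aI_t}\eta.$$
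Finally, $\overline{\mathrm{Err}}=\sum_v(1-Y_v)\bar Z_v$, and Jensen's inequality gives $\overline{\mathrm{Gain}}\le\sum_vY_v\phi(\bar Z_v)\le L/2$. The lemma follows. □

**Proof of Lemma 8.** Condition on the execution and the old advice, and fix $v$. Let $\mu$ be the uniform distribution on the $N$ states at time $t-1$.

*The mean as an average over tuples.* A node has a specified callee and a specified set of $j$ other callers with probability $N^{-j-1}(1-1/N)^{N-1-j}$. For a tuple of states $\mathbf z=(z_1,\dots,z_D)$, define
$$\kappa(\mathbf z)=\sum_{j=0}^{D-2}\frac{(1-1/N)^{N-1-j}}{j!}\;w\big(v,\mathrm{next}(z_1;z_2;z_3,\dots,z_{j+2})\big).$$
Here "next" is the new state of a node with state $z_1$, callee $z_2$ and other callers $z_3,\dots,z_{j+2}$. A term is 0 unless $z_1,z_3,\dots,z_{j+2}$ carry distinct node numbers.

Then $0\le\kappa\le3$, and $\kappa$ is determined by $v$, $\alpha$ and $X_{<v}$. Since crowded states have no weight,
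$$S:=\bar Z_v=N\,E_{\mathbf z\sim\mu^D}[\kappa(\mathbf z)].$$

*The new decoder.* Let $\theta=\lceil5D^3\sqrt N/\eta\rceil$. Append to the advice $2D\theta$ independent samples from $\mu$, the same for all $v$. Arrange the first half as $\theta$ tuples, and the second half as $D$ lists of length $\theta$.

Let $\deg_i(z)=E[\kappa\mid z_i=z]$. Estimate it by averaging $\kappa$ over the $\theta$ tuples, with entry $i$ replaced by $z$. The *owner* of a tuple $\mathbf z$ is the first position $i$ that maximizes the estimate of $\deg_i(z_i)$. Let $\kappa_i$ equal $\kappa$ on the tuples owned by $i$, and 0 elsewhere.

Let $\hat w_i(z)$ be the average of $\kappa_i$ over all $\theta^{D-1}$ tuples that have $z_i=z$ and take each other entry $z_j$ from list $j$. The new weight is
$$w'(v,z)=\min\Big\{1,\sum_i\hat w_i(z)\Big\}.$$

Put $\hat Z_i=N\,E_{z\sim\mu}[\hat w_i(z)]$ and $\hat Z=\sum_i\hat Z_i$. Then $Z'_v\le\hat Z$ and $\phi(Z'_v)=\phi(\hat Z)$. Given the first half of the samples, $E[\hat Z]=S$. This proves the first inequality.

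*Non-owners have small degree.* Let $S'=\max(S,1)$ and $\delta=\sqrt{S'/N}$. By Chernoff bounds, the following fails with probability at most $DNe^{-\theta\delta/9}\le\eta$: on the support of $\mu$, every degree at most $\delta$ has estimate below $2\delta$, and every degree above $4\delta$ has estimate above $2\delta$. Fix a first half of the samples for which it holds. We claim that
$$E[\kappa_i\mid z_j=z]\le4\delta\quad\text{for all }j\ne i\text{ and all }z\text{ in the support of }\mu.\tag{4}$$

This is clear if $\deg_j(z)\le4\delta$. Otherwise, position $i$ can own the tuple only if $\deg_i(z_i)>\delta$. By Markov's inequality, such $z_i$ have probability at most $S/(N\delta)\le\delta$. The left side of (4) is then at most $3\delta$.

*Variance.* The quantity $\hat Z_i/N$ is an average of $\theta^{D-1}$ terms, one for each choice of entries from the lists. Two terms that share no list entry are independent. If they share exactly the entries in a nonempty set $U$ of positions, their covariance is at most $E[(E[\kappa_i\mid\mathbf z_U])^2]$. Such pairs form at most a $\theta^{-|U|}$ fraction of all pairs.

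This covariance is at most $4\delta S/N$ when $|U|=1$, by (4), and it is always at most $3S/N$. Hence
$$\mathrm{Var}(\hat Z_i)\le\frac{4DN\delta S}\theta+\frac{6D^2NS}{\theta^2}\le\frac{5D\sqrt N}\theta S'^2.$$
It follows that $\mathrm{Var}(\hat Z)\le5D^3\sqrt N S'^2/\theta\le\eta S'^2$. The derivative of $\phi$ is 1-Lipschitz, so
$$E[\phi(\hat Z)]\ge E[\phi(\hat Z/S')]\ge\phi(S/S')-\eta/2=\phi(S)-\eta/2.$$
A failure of the degree estimates costs at most another $\eta/2$. □

**Proof of Lemma 9.** Let $U$ be an independent uniformly random subset of $\{1,\dots,L\}$. For $v\in U$, let $Z_v^U$ be the total weight for $v$ of the nodes outside the groups of $U\setminus\{v\}$. Given $v\in U$, each node is counted with probability at least $1/2$. Concavity gives $\phi(Z_v^U)\ge\phi(Z_v)Z_v^U/Z_v$ when $Z_v>0$. Therefore
$$E\sum_{v\in U}Y_v\phi(Z_v^U)\ge\tfrac14E[\mathrm{Gain}],\qquad E\sum_{v\in U}(1-Y_v)Z_v^U\le\tfrac12E[\mathrm{Err}].$$

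For $v\in U$, condition on $U$, $\alpha$, $X_{<v}$ and all $X_{v'}$ with $v'\notin U$. By the chain rule, the expected divergences of the resulting laws of $X_v$ from the uniform law sum to at most $A$. Call $v$ *biased* if some value of $X_v$ has conditional probability outside $[1/8,3/8]$. By Pinsker's inequality, at most $32A$ elements are biased on average.

Under this conditioning, $Z_v^U$ is a nonnegative function of $a_v$ plus a nonnegative function of $b_v$. So
$$Z_v^U(1,1)\le Z_v^U(1,0)+Z_v^U(0,1).$$
For unbiased $v$, the conditional mean of $Y_v\phi(Z_v^U)$ is therefore at most three times that of $(1-Y_v)Z_v^U$. Each biased $v$ contributes at most $1/2$. Summing gives
$$\tfrac14E[\mathrm{Gain}]\le\tfrac32E[\mathrm{Err}]+16A,$$
that is, $E[\mathrm{Gain}-6\,\mathrm{Err}]\le64A$. □

## C Details from Section 5

**Proof of Theorem 4.** Let $|\sigma|\le\Phi\le N^{O(1)}$, and put $\Phi_j=2^{-j}\Phi$. At stage $j$, each $v$ with $s_v>0$ has a *residual* $e_j(v)\in[-\Phi_j,\Phi_j]$. The network holds at most $1.1\ell$ records for $v$. Each carries a number in $[-\Phi_j,\Phi_j]$, and at least $0.9\ell$ carry exactly $e_j(v)$. Lemma 5 provides stage 0, with $e_0(v)=\sigma(s_v)$.

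Let $c_j(v)$ be the sum of the numbers in the records for $v$, and define
$$e_{j+1}(v)=e_j(v)-c_j(v)/\ell.$$
The number of exact records differs from $\ell$ by at most $0.1\ell$, and there are at most $0.2\ell$ other records. So $|e_{j+1}(v)|\le0.3\Phi_j\le\Phi_{j+1}$.

To reach the next stage, give each record a unique label and group by $v$, merging by set union. Designate all the records, with $g=2\ell$. Each output takes the most common number in its set, subtracts $1/\ell$ times the sum of the numbers in the set, and clips the result to $[-\Phi_{j+1},\Phi_{j+1}]$. By Lemma 4, at least $0.9\ell$ outputs see the complete set and so obtain $e_{j+1}(v)$.

After $j^*=O(\log N)$ stages, the residuals sum to less than $1/4$ in absolute value. By telescoping,
$$\Big|\sum_v\sigma(s_v)-\frac1\ell\sum_{j<j^*}\sum_vc_j(v)\Big|<\frac14.$$
The double sum is a sum of numbers held by the nodes. Run Push-Sum separately on its positive and negative parts, to total additive error below $1/4$. Then divide by $\ell$ and round. All numbers involved have polylogarithmic length. □

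**Proof of Theorem 5.** Mark each node with probability $q$, where $1/q=\max\{1,\lfloor\epsilon^2N^{1/p}/C_p\rfloor\}$ and $C_p$ is a large constant. Give each ordered $p$-tuple of marked nodes that hold the same element the weight $q^{-d}$, where $d$ is the number of distinct nodes in the tuple. The total weight has mean $F_p$. It has the form $\sum_v\sigma(s_v)$ required by Theorem 4, and it equals $F_p$ if $q=1$.

Suppose $q<1$. Tuples with no common node contribute independently. Two tuples with exactly $j\ge1$ common nodes have covariance at most $q^{-j}$, and element $v$ has $O_p(f_v^{2p-j})$ such pairs. For $j\le p$ we have $\sum_vf_v^{2p-j}\le F_p^{2-j/p}$. Since $F_p\ge N$, the variance is at most
$$O_p(1)\,F_p^2\sum_{j=1}^p\big(qN^{1/p}\big)^{-j}\le\epsilon^2F_p^2/10.$$

By Chebyshev's inequality, the estimate is within a factor $1\pm\epsilon$ with probability at least $9/10$. The median of $O(\log N)$ independent estimates is then correct w.h.p. Each estimate uses Theorem 4 with $L=O(\epsilon^{-2}N^{1-1/p})$, which gives the stated times. □
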